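# Multi-Cell Transmit Power Assignment Based on One-Bit Feedback: The Optimal Learning Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A self-organizing network of $K$ small base stations (SBSs) must choose transmit powers that balance indoor coverage against outdoor leakage, using only one-bit reports from an unknown environment. With $n$ power levels this is a bandit problem with $n^K$ arms, and its existing guarantees are exponential in $K$. We determine how long learning takes under log-normal shadowing, with arbitrary path gains and user distributions. Let $\kappa$ be the ratio of the largest power level to the smallest, and let

$$
D=\frac{\log(1/\varepsilon)}{\log\rho},\qquad \rho=\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.
$$

When $D$ and $K/D$ are large, the number of slots needed to reach per-slot loss $\varepsilon$ is $(K/D)^{\Theta(D)}$. For fine power steps we obtain the exact leading exponent: the number is $(K/D)^{(1+o(1))D}$. Thus every fixed accuracy is reached in polynomially many slots, but no algorithm is polynomial in both $K$ and $1/\varepsilon$. The upper bound uses non-adaptive probing and includes switching costs. The lower bound covers all adaptive algorithms. Without shadowing, the exponent is at least of order $1/\varepsilon$. In planar deployments with path-loss exponent above two, $\tilde O(K^2)\,\mathrm{poly}(1/\varepsilon)$ probing slots suffice, even if the layout is unknown.

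## I. Introduction

An enterprise SBS must transmit strongly enough to serve the building and weakly enough to spare the macro users outside. The right power depends on a propagation environment that is expensive to survey. Wang and Shen [1] proposed to learn it during normal operation from one-bit coverage and leakage reports. They treated power settings as arms of a bandit, observed that similar settings perform similarly, and encoded this correlation in a Gaussian prior.

The main obstacle to this approach is the size of the network. The loss bounds of [1] sum over all suboptimal arms, and correlation does not improve their leading terms. For large $K$, [1] clusters the arms, with no guarantee that a good setting survives. Later work applies Bayesian optimization to power and antenna tuning [2], [3], and also identifies dimension as the limiting factor [4]. This leaves a basic question. Does radio propagation itself create enough correlation to remove the exponential cost, and if so, what cost remains?

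General bandit theory does not supply the answer. Agarwal et al. [5] avoid exponential regret under network interference, but they assume exactly sparse neighborhoods and observe each unit's reward. Van Doornmalen et al. [6] give tight sample bounds for uniformly learning functions that are exactly sparse or of low degree. Coverage probabilities have neither property. Approximating them by polynomials is also insufficient, because bandit learning can amplify the approximation error by the square root of the number of features [7]. The improved amplification bound of Maran and Szepesvári [8] for product kernels is still exponential in the input dimension. On the negative side, Rajaraman et al. [9] show that a ridge reward vanishing to order $d\ge2$ in $K$ dimensions needs about $K^d$ samples. Such a reward need not arise from any radio environment.

In this paper we answer the question directly in the signal-to-interference-plus-noise ratio (SINR) model. For the upper bound, we show that the mean performance stays bounded, uniformly in $K$, when the powers are averaged with suitable *complex* weights. This lets us extrapolate from random probes to all $n^K$ settings at once. For the lower bound, we build user populations in which all interactions of order below $d$ cancel exactly. The two arguments lead to the same constant $\rho$. To our knowledge, neither a polynomial upper bound at fixed accuracy nor a superpolynomial lower bound was known for this problem.

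Several tools are borrowed. The product formula for Rayleigh fading is classical [10], as is inclusion–exclusion over serving stations [11]. Extrapolating a truncated Taylor series after a change of variable is central to Barvinok's method [12], and related complex analysis appears in population recovery [13]. Lower bounds by moment matching go back to [14], among others. Our planar bound uses coefficient summability in the spirit of [15].

Section II gives the model, and Section III develops the algorithm. Section IV states the upper and lower bounds. Section V treats planar deployments, and Section VI concludes. All proofs are in the appendices.

## II. System Model and Problem Formulation

### A. Network Model

The SBSs are indexed by $[K]=\{1,\dots,K\}$. There is also a fixed, finite, nonempty set $\mathcal M$ of macro base stations (MBSs). SBS $j$ selects its power $p_j$ from a set $\mathcal P$ of $n\ge2$ levels, normalized so that $\min\mathcal P=1$ and $\max\mathcal P=\kappa$. The *step size* $\Delta$ is the largest logarithm of the ratio of two consecutive levels. We put $p_j=1$ for $j\in\mathcal M$.

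A *location* is a vector $g$ of nonnegative path gains, one for each station, measured relative to the noise. It *hears* the stations with $g_j>0$. Its received powers and SINRs are

$$
X_j=g_jp_jW_j,\qquad \mathsf{SINR}_k=\frac{X_k}{1+\sum_{j\ne k}X_j}.
$$

The variables $\log W_j$ are independent centered Gaussians, with standard deviation $\sigma>0$ for SBSs and $\sigma_M>0$ for MBSs.

Fix a threshold $\theta>0$. An indoor location is *covered* if $\max_{k\in[K]}\mathsf{SINR}_k>\theta$. An outdoor location *leaks* if $\max_{k\in\mathcal M}\mathsf{SINR}_k\le\theta$.

An *environment* is an arbitrary pair $(\nu_{in},\nu_{out})$ of probability distributions over locations. Walls, fast fading and correlated shadowing can all be absorbed into these distributions, provided that the independent factors $W_j$ remain.

### B. Problem Formulation

In slot $t$ the controller selects $p(t)\in\mathcal P^K$. Then $N$ indoor and $N$ outdoor locations are drawn independently, with fresh shadowing, and each reports its bit. The controller knows the model parameters but sees neither the environment nor the locations. As in [1], the performance indication function (PIF) is

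$$
r(t)=\alpha\,\eta_{in}(t)-(1-\alpha)\,\eta_{out}(t),\qquad 0<\alpha<1,
$$

where $\eta_{in}$ and $\eta_{out}$ are the covered and leaking fractions. Let $\mu(p)$ be its mean under $p$.

Each SBS pays a cost in $[0,\bar s]$ whenever its level changes. With $\mathsf{SC}(T)$ denoting the total, the expected cumulative loss is

$$
R_T=T\max_p\mu(p)-\mathbb E\sum_{t=1}^T\mu(p(t))+\mathbb E\,\mathsf{SC}(T).
$$

The *learning time* $T^*(K,\varepsilon)$ is the least $T$ for which some algorithm achieves $R_T\le\varepsilon T$ in every environment. We take $0<\varepsilon<1/2$.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They may depend on $\mathcal P,\sigma,\sigma_M,\theta,\alpha,N,|\mathcal M|,\bar s$ and on choices explicitly fixed in a statement. They never depend on $K,T,\varepsilon$, the integers $d,h$ used below, or the environment. Logarithms are natural.

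## III. Power Assignment Based on Analytic Extrapolation

### A. Correlation Structure of the PIF

Let $\phi_j(s)=\mathbb Ee^{-sW_j}$. For an SBS link we write simply $W$ and $\phi$, and we set $m_i=\mathbb EW^i$. The first lemma separates the interferers from one another.

**Lemma 1.** *Fix a location $g$, and let $E=[K]$ or $E=\mathcal M$. Put $\tau=\theta/(1+\theta)$ and $\theta_b=\tau/(1-b\tau)$. There is a finite signed measure $\omega$ on $(0,\infty)$, depending only on the shadowing variance in $E$ and with all positive moments of $|\omega|$ finite, such that*

$$
\mathbb P\Big(\max_{k\in E}\mathsf{SINR}_k>\theta\Big)
=\sum_B(-1)^{|B|+1}\int Q\,e^{-s}\prod_{j\notin B}\phi_j(sg_jp_j)\,d\omega^{\otimes B}(v).\tag{1}
$$

*Here $B$ ranges over the nonempty subsets of $\{k\in E:g_k>0\}$ with $|B|\tau<1$, and*

$$
s=\theta_{|B|}\sum_{k\in B}\frac1{g_kp_kv_k}.
$$

*The factor $Q\in[0,1]$ depends only on $(g_kp_kv_k)_{k\in B}$.*

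*Proof:* See Appendix A.

Call a weight vector $\zeta\in\mathbb C^{\mathcal P}$ *$c_*$-stable*, where $0<c_*<1$, if its entries sum to one and

$$
\Big|\sum_{\ell\in\mathcal P}\zeta(\ell)\phi(s\ell)\Big|\le1-c_*\min(s,1)\qquad\text{for all }s\ge0.\tag{2}
$$

Averaging a general bounded function of $K$ variables with complex weights can give a value exponential in $K$. For the PIF and stable weights this cannot happen.

**Lemma 2.** *If $\zeta_1,\dots,\zeta_K$ are $c_*$-stable and have $\ell_1$ norm at most $A$, then in every environment*

$$
\Big|\sum_{p\in\mathcal P^K}\mu(p)\prod_{j=1}^K\zeta_j(p_j)\Big|\le C(c_*,A).
$$

*Proof:* See Appendix A.

### B. Probing Families

We next connect one probing distribution to every power level through stable weights. A *probing family of rate $w_0\in(0,1)$* consists of a probability vector $\pi$ with full support on $\mathcal P$ and maps $w\mapsto\zeta_{\ell,w}\in\mathbb C^{\mathcal P}$, one for each $\ell\in\mathcal P$, with three properties:

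- Each map is holomorphic near the closed unit disc.
- For some $c_*$, all $\zeta_{\ell,w}$ with $|w|\le1$ are $c_*$-stable.
- $\zeta_{\ell,0}=\pi$, and $\zeta_{\ell,w_0}$ is the point mass $\mathbf e_\ell$.

**Lemma 3.** *Every $\mathcal P$ has a probing family. Moreover, for every $\varrho\in(1/\rho,1)$ there is $\Delta_0=\Delta_0(\varrho,\kappa,\sigma)>0$ such that every $\mathcal P$ with $\Delta\le\Delta_0$ has one of rate $1/(\varrho\rho)$.*

*Proof:* See Appendix A.

### C. Extrapolated Power Assignment Algorithm

Fix a probing family, and let $[w^k]$ denote the $k$-th Taylor coefficient at zero. Define

$$
\Gamma_d(p,p')=\operatorname{Re}\sum_{k=0}^dw_0^k\,[w^k]\prod_{j=1}^K\frac{\zeta_{p_j,w}(p'_j)}{\pi(p'_j)}.
$$

This kernel specifies how an observation at $p'$ contributes to the estimate at $p$. It plays the role of the prior covariance in [1], but it is valid in every environment.

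> **Algorithm 1: Extrapolated Power Assignment (EPA)**
>
> **Input:** degree $d$, number of groups $M_1$, group size $M_2$.
>
> 1. For $M_1M_2$ slots, let each SBS draw its power independently from $\pi$. Record $p(t)$ and $r(t)$.
> 2. Split these slots into $M_1$ equal groups. For each $p$, average $r(t)\Gamma_d(p,p(t))$ within each group. Let $\hat\mu(p)$ be the median of the averages.
> 3. Use a maximizer of $\hat\mu$ in all remaining slots.

Our results count slots. We make no claim that the maximization in step 3 is computationally efficient.

## IV. Performance Analysis

### A. The Optimal Learning Exponent

Recall that $\rho=(\sqrt\kappa+1)/(\sqrt\kappa-1)$ and $D=\log(1/\varepsilon)/\log\rho$. The main result is the following.

**Theorem 1.** *Fix $\delta\in(0,1)$. For every $\mathcal P$ there is $C$ such that, whenever $D\ge C$ and $K\ge CD$,*

$$
(K/D)^{(1-\delta)D}\le T^*(K,\varepsilon)\le(K/D)^{CD}.
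$$

*If the step size is at most a positive constant depending only on $\delta,\kappa,\sigma$, then in the same range*

$$
(K/D)^{(1-\delta)D}\le T^*(K,\varepsilon)\le(K/D)^{(1+\delta)D}.
$$

*Proof:* See Appendix D.

Informally, in a large network with fine power steps, each $K$-fold increase of the horizon divides the best achievable per-slot loss by $\rho$. The shadowing variances, the SINR threshold, the weight $\alpha$ and the switching cost do not affect this rate.

The theorem also measures the value of prior knowledge. Suppose that self-configuration confines each SBS to its own window $a_j\mathcal P$. The factors $a_j$ can be absorbed into the gains, so only the window width matters. A 30 dB range, as in [1], gives $D\approx15.8\log(1/\varepsilon)$. A 6 dB window gives $D\approx0.91\log(1/\varepsilon)$.

Finally, the theorem gives the price of one-bit feedback. A report containing all received powers can be evaluated offline at every setting. By Hoeffding's inequality, $O(K/\varepsilon^2)$ such reports identify a setting with expected loss $\varepsilon$. One-bit reports admit no bound polynomial in both $K$ and $1/\varepsilon$.

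### B. Upper Bound Analysis

Theorem 1 follows from two finite-time bounds. The first applies at every accuracy.

**Theorem 2.** *Fix a probing family of rate $w_0$, and let $d=\lceil\log(C/\varepsilon)/\log(1/w_0)\rceil$. If $d\le K$, then EPA with suitable $M_1,M_2$ achieves $R_T\le\varepsilon T$ in every environment, for all*

$$
T\ge K^2(CK/d)^d.
$$

*Proof:* See Appendix B.

### C. Lower Bound Analysis

The converse holds even if switching is free and the controller uses all $2N$ bits separately.

**Theorem 3.** *Let $d\ge2$ and $2d\le h\le d^2$ be integers, and let $T\le(K/(Ch))^d$. For every algorithm there is an environment in which*

$$
R_T\ge T\rho^{-d}\exp\big(-C(\sqrt h+d^2/h)\big).
$$

*In this environment, each indoor location hears at most one SBS and each outdoor location hears at most $h$.*

*Proof:* See Appendix C.

Thus hardness does not require any user to hear many stations. The next result shows that the logarithmic exponent in Theorem 1 depends on shadowing.

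**Theorem 4.** *If $\sigma=\sigma_M=0$, then $T^*(K,\varepsilon)\ge(K\varepsilon)^{c/\varepsilon}$ whenever $\varepsilon\le c$ and $K\ge C/\varepsilon$.*

*Proof:* See Appendix E.

## V. Reducing the Learning Time in Planar Deployments

The environments of Theorem 3 contain many different sets of jointly heard stations. Geometry can rule this out.

Fix $q\in(0,1)$ and $A>0$. Call an environment *$(q,A)$-local* if each of $\nu_{in},\nu_{out}$ is a mixture of at most $K$ components, each with a deterministic envelope $\bar g$ satisfying

$$
g_j\le\bar g_j\ \text{ almost surely for }j\in[K],\qquad \sum_{j\in[K]}\bar g_j^{\,q}\le A.
$$

For example, suppose that the SBSs lie in the plane at mutual distance at least one. Suppose also that the gain at distance $x$ is at most $G(1+x)^{-\beta}$, with $\beta>2$. Group the locations by their nearest SBS. A location nearest to $i$ is at distance at least $\operatorname{dist}(i,j)/2$ from $j$. The environment is therefore $(q,A)$-local for any $q\in(2/\beta,1)$, with $A$ independent of $K$.

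**Theorem 5.** *Fix $q$ and $A$. There is an algorithm, knowing neither the components nor their envelopes, that probes for*

$$
M\le CK^2\varepsilon^{-2/(1-q)}\log(2K)\log(1/\varepsilon)
$$

*slots and achieves $R_T\le(1+\bar sK)M+\varepsilon T/2$ in every $(q,A)$-local environment.*

*Proof:* See Appendix F.

## VI. Conclusion

Shadowing and the form of the SINR create enough correlation to replace $n^K$ by a quasi-polynomial learning time. For fine power steps, the leading exponent is determined by the target loss and the dynamic range alone. Planar path loss with exponent above two makes the learning time fully polynomial.

These are scaling laws. Our constants are too large to give useful estimates for networks of a few cells. For coarse level sets, the exponent is determined only up to a constant factor. The lower bound concerns reports from a population of locations, and need not hold for a small fixed set of identified measurement points. We also do not impose the limit on neighboring power differences used in [1]. Planar path loss with exponent exactly two is covered by Theorem 2 but not by Theorem 5, and its exact learning time remains open.

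## Appendix A: Proofs of Lemmas 1–3

By convexity and monotonicity of $\phi$, with $c_0=1-\phi(1)$,

$$
c_0\min(s,1)\le1-\phi(s)\le\min(m_1s,1).\tag{3}
$$

The same holds for MBS links with different constants.

### Proof of Lemma 1

The logarithm of a unit exponential variable has characteristic function $\Gamma(1+iu)$, where $\Gamma$ is Euler's function. The function $e^{-\sigma^2u^2/2}/\Gamma(1+iu)$ is entire. By Stirling's formula it has Gaussian decay in every horizontal strip. Hence it is the Fourier transform of a real function that decays faster than every exponential.

Take this function as the signed density of $\log v$. This defines $\omega$, and the law of $W$ is the $\omega$-mixture of exponential laws with mean $v$. Use $\sigma_M$ in place of $\sigma$ if $E=\mathcal M$.

The event $\mathsf{SINR}_k>\theta$ equals $\{X_k>\tau(1+\sum_jX_j)\}$. It can hold for all $k\in B$ only if $b=|B|$ satisfies $b\tau<1$. Put $J=1+\sum_{j\notin B}X_j$ and $X'_k=X_k-\theta_bJ$. The joint event becomes

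$$
X'_k>\tau\sum_{i\in B}X'_i\qquad\text{for all }k\in B.
$$

Summing these inequalities shows that this cone lies in the positive orthant.

Replace the $X_k$, $k\in B$, by independent exponentials with means $g_kp_kv_k$, and let $Q$ be the probability of the cone under their law. Translating every coordinate by $\theta_bJ$ multiplies their density by $e^{-sJ}$. Given $J$, the joint event therefore has probability $Qe^{-sJ}$. Averaging over $J$, integrating against $\omega^{\otimes B}$ and applying inclusion–exclusion gives (1). ∎

### Proof of Lemma 2

Since each $\zeta_j$ sums to one, it suffices to bound the weighted sum of (1) uniformly in $g$. Decrease $c_*$ so that the MBS transforms also satisfy $\phi_j(s)\le1-c_*\min(s,1)$.

Fix $B$, $v$ and the powers in $B$, and sum over the other powers. The sum factorizes, and each station $j\notin B$ contributes a factor of modulus at most $1-c_*\min(sg_j,1)$.

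Order $E$ by decreasing gain. Suppose that $|B|=b$ and that the last member $k$ of $B$ has rank $i$. There are $\binom{i-1}{b-1}$ such sets. Since $\theta_b\ge\theta$, each of the $i-b$ nonmembers preceding $k$ has $sg_j\ge\theta/(\kappa v_k)$. Put $u(v)=c_*\min(\theta/(\kappa v),1)$. The total is at most

$$
\sum_{1\le b<1/\tau}A^b\|\omega\|^{b-1}\int\sum_{i\ge b}\binom{i-1}{b-1}(1-u(v))^{i-b}\,d|\omega|(v).
$$

The inner sum equals $u(v)^{-b}$, which is integrable by the moment bound in Lemma 1. ∎

### Proof of Lemma 3

*Arbitrary levels.* Let $\pi$ be uniform, and consider $(1-z)\pi+z\mathbf e_\ell$. For $z\in[0,1]$, the left side of (2) is at most $\phi(s)$. By (3), moving $z$ by a distance $\eta$ changes it by at most $\eta\kappa m_1\min(s,1)$. These weights are therefore $(c_0/2)$-stable in the open $\eta$-neighborhood of $[0,1]$, where $\eta=c_0/(2\kappa m_1)$.

Let $\Phi$ map the unit disc conformally onto this neighborhood, with $\Phi(0)=0$ and $\Phi'(0)>0$. By symmetry, $\Phi(w_1)=1$ for some $w_1\in(0,1)$. Taking $z=\Phi(\sqrt{w_1}\,w)$ gives a family of rate $\sqrt{w_1}$.

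*Fine levels.* Constants in this part depend only on $\varrho,\kappa,\sigma$. Put $L=\log\kappa$, $x_\ell=\log\ell-L/2$, and

$$
z(w)=\frac2L\log\frac{1+\varrho w}{1-\varrho w}.
$$

Then $z(0)=0$ and $z(1/(\varrho\rho))=1$. Because $|x_\ell|\le L/2$, the points $z(w)x_\ell$ with $|w|\le1$ lie in a fixed compact subset of the strip $|\operatorname{Im}x|<\pi/2$. Choose constants $R\ge L/2$ and $a\in(0,1]$ such that $|x|\le R$ and $\operatorname{Re}e^x\ge a$ on this subset.

Let $G_s(x)=\phi(s\sqrt\kappa\,e^x)$. With $\varphi_\sigma$ the $N(0,\sigma^2)$ density,

$$
1-G_s(x)=\int\big(1-\exp(-s\sqrt\kappa\,e^u)\big)\varphi_\sigma(u-x)\,du.
$$

Thus $G_s$ extends to an entire function, and $|1-G_s(x)|\le C\min(s,1)$ for $|x|\le5R$. In the strip, the identity theorem gives $G_s(x)=\mathbb E\exp(-s\sqrt\kappa\,e^xW)$. Consequently,

$$
|G_s(z(w)x_\ell)|\le\phi(as)\le1-c_0a\min(s,1).\tag{4}
$$

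Let $\lambda_\xi\in\mathbb C^{\mathcal P}$ be the vector of Lagrange basis polynomials for the nodes $x_\ell$, evaluated at $\xi$. Its entries sum to one. Apply Hermite's remainder formula to $1-G_s$ on the circle $|x|=5R$. For $|\xi|\le R$, each ratio $|\xi-x_\ell|/|x-x_\ell|$ is at most $1/2$, so

$$
\Big|\sum_\ell\lambda_\xi(\ell)G_s(x_\ell)-G_s(\xi)\Big|\le C2^{-n}\min(s,1).\tag{5}
$$

Some node lies within $\Delta/2$ of zero. We can therefore choose $\pi$ of full support with $\sum_\ell\pi(\ell)|x_\ell|\le\Delta$. Cauchy's estimate for $G_s'$ gives

$$
\Big|\sum_\ell\pi(\ell)G_s(x_\ell)-G_s(0)\Big|\le C\Delta\min(s,1).\tag{6}
$$

Define

$$
\zeta_{\ell,w}=\lambda_{z(w)x_\ell}+(1-z(w))(\pi-\lambda_0).
$$

These weights sum to one, equal $\pi$ at $w=0$, and equal $\mathbf e_\ell$ at $w=1/(\varrho\rho)$. Since $G_s(x_\ell)=\phi(s\ell)$, inequalities (4)–(6) give (2) with $c_*=c_0a-C(2^{-n}+\Delta)$. This is positive for small $\Delta$, because $n\ge L/\Delta$. ∎

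## Appendix B: Proof of Theorem 2

Fix $p$, and draw $p'\sim\pi^{\otimes K}$. Write

$$
Z(w)=\prod_j\frac{\zeta_{p_j,w}(p'_j)}{\pi(p'_j)}=\sum_{k\ge0}Z_kw^k,\qquad F(w)=\mathbb E[\mu(p')Z(w)].
$$

*Bias.* We have $F(w_0)=\mu(p)$. Lemma 2 gives $|F|\le C$ on the unit disc, so all Taylor coefficients of $F$ are bounded by $C$. For a probing slot $t$, the choice of $d$ yields

$$
\big|\mathbb E[r(t)\Gamma_d(p,p(t))]-\mu(p)\big|\le\frac{Cw_0^{d+1}}{1-w_0}\le\frac\varepsilon{10}.
$$

*Variance.* The factors of $Z(w)$ are independent. Each has mean one and differs from one by at most $C|w|$. Hence $\mathbb E|Z(w)|^2\le(1+C|w|^2)^K$. Parseval's identity on the circle $|w|^2=d/K$ gives

$$
\sum_k(d/K)^k\,\mathbb E|Z_k|^2\le e^{Cd}.
$$

Using $|r(t)|\le1$ and Cauchy–Schwarz, we obtain

$$
\mathbb E\big[r(t)^2\Gamma_d(p,p(t))^2\big]\le(d+1)(K/d)^de^{Cd}\le(CK/d)^d=:V.
$$

*Loss.* Take $M_2=\lceil400V/\varepsilon^2\rceil$ and $M_1=\lceil8\log(10n^K/\varepsilon)\rceil$. By Chebyshev's inequality, each group average is within $\varepsilon/10$ of its mean with probability at least $3/4$. By Hoeffding's inequality, the median misses this interval with probability at most $e^{-M_1/8}$.

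A union bound gives $\|\hat\mu-\mu\|_\infty\le\varepsilon/5$ with probability at least $1-\varepsilon/10$. The range of $\mu$ has length at most one, so the final setting has expected loss at most $\varepsilon/2$. Therefore

$$
R_T\le(1+\bar sK)M_1M_2+\varepsilon T/2.
$$

This is at most $\varepsilon T$ once $T\ge CK^2\varepsilon^{-4}V$. The bound $\varepsilon^{-1}\le w_0^{-d}$ completes the proof. ∎

## Appendix C: Proof of Theorem 3

### 1) Reduction to a hidden leakage pattern

**Lemma 4.** *Let $S$ be uniform on a finite set. Suppose that outdoor distributions $\nu_0$ and $\nu_S$ have leakage probabilities $A(p)$ and $A(p)-H_S(p)$, where $A$ is affine. Suppose also that*

$$
\max_pH_S(p)\ge\gamma\ \text{ for all }S,\qquad \mathbb E_SH_S(p)^2\le v^2\ \text{ for all }p,\qquad 0<v\le\gamma/4.
$$

*If $T\le c/v^2$, then every algorithm has $R_T\ge c\gamma T$ in some environment. This also holds when $\sigma=\sigma_M=0$.*

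*Proof.* Write $A(p)=a_0+\sum_ja_jp_j$. Leakage is nondecreasing in each power and lies in $[0,1]$. Hence $a_j\ge0$ for $j\in[K]$, and $(\kappa-1)\sum_{j\in[K]}a_j\le1$.

We first cancel $A$ using indoor users. A location hearing only SBS $j$, with gain $\theta/y$, is covered with probability $\mathbb P(p_jW>y)$. For all $\ell\in\mathcal P$,

$$
\int_0^\infty\mathbb P(\ell W>y)\,dy=m_1\ell.
$$

Richter's theorem [16] states that the integrals of finitely many integrable functions against a positive measure are reproduced by a finitely supported positive measure. After normalization, a finite mixture of these locations thus has coverage exactly $c_1p_j$, for a constant $c_1>0$.

Let $\nu_{in}$ use this mixture for SBS $j$ with probability $\lambda(1-\alpha)a_j/(\alpha c_1)$, and otherwise use the zero gain vector. Here $\lambda\in(0,1/2]$ is a constant small enough that the probabilities sum to at most one.

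An outdoor location hearing nothing always leaks. One hearing only an MBS, with gain $2\theta$, leaks with probability below $1/2$. Some mixture $\nu'$ of the two leaks with probability exactly $1/2$. Take $\nu_{out}=\lambda\nu_S+(1-\lambda)\nu'$. The leakage probability then lies in $[1/4,3/4]$, and

$$
\mu_S(p)=\text{constant}+\lambda(1-\alpha)H_S(p).
$$

Let $\mathbb P_S$ be the law of the history, and define $\mathbb P_0$ using $\nu_0$ in place of $\nu_S$. The indoor distribution is the same in all these environments. The chain rule and the quadratic bound on Bernoulli divergence give

$$
\mathbb E_S\,\mathrm{KL}(\mathbb P_0\|\mathbb P_S)\le C\sum_{t\le T}\mathbb E_0\mathbb E_SH_S(p(t))^2\le CTv^2.
$$

For each $t$, Markov's inequality gives $\mathbb E_S\mathbb P_0(H_S(p(t))\ge\gamma/2)\le1/4$. If $T\le c/v^2$, Pinsker's and Jensen's inequalities give $\mathbb E_S\mathbb P_S(H_S(p(t))\ge\gamma/2)\le1/2$. On average over $S$, each slot therefore loses at least $\lambda(1-\alpha)\gamma/4$. ∎

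### 2) Realizing both signs with real users

Moment matching uses signed mixtures, whereas user populations have positive weights. The next lemma removes this obstacle at subexponential cost.

For powers $y\in\mathcal P^h$ and gains $u\in[0,1]^h$, put

$$
Y_u(y)=\sum_{i=1}^hu_iy_iW_i,\qquad f_u(y)=\mathbb E\frac1{1+Y_u(y)},\qquad f=f_{(1,\dots,1)}.
$$

**Lemma 5.** *There are $\beta\in[e^{-C\sqrt h},1]$ and affine functions $A_\pm$ on $\mathcal P^h$ such that each of $\psi_\pm=A_\pm\pm\beta f$ is the leakage probability of a finite mixture of locations. These locations hear no stations other than the $h$ given SBSs and one MBS.*

*Proof.* Let $W_M$ be the MBS shadowing factor, and put $U=(1+Y_u(y))/W_M$. With MBS gain $\theta e^t$, the leakage probability is $\psi_{u,t}(y)=\mathbb P(U>e^t)$.

Let $\Lambda$ be a signed measure on $\mathcal P^h$ with $\ell_1$ norm one that annihilates affine functions. Define

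$$
\eta=\sup_u|\Lambda f_u|,\qquad \Psi=\sup_{u,t}\Lambda\psi_{u,t}.
$$

We will show that

$$
\eta\ge e^{-Ch},\qquad \Psi\ge\eta\,e^{-C\sqrt h}.\tag{7}
$$

To see that this suffices, take $\beta=\frac12e^{-C\sqrt h}$. Suppose that one of $\pm\beta f$ lies outside the convex set $\operatorname{conv}\{\psi_{u,t}\}+\{\text{affine functions}\}$. In finite dimensions, a nonzero functional weakly separates it from this set. That functional must annihilate affine functions. After normalization it satisfies $\Psi\le\beta\eta$, contradicting (7).

*First inequality.* Fix $u$, and define

$$
F(w)=\Lambda\,\mathbb E\frac{w}{w+Y_u},\qquad w\in\mathbb C\setminus(-\infty,0].
$$

For real $w\ge1$ we have $|F(w)|=|\Lambda f_{u/w}|\le\eta$. In the sector $|\arg(w-1)|\le5\pi/6$ we have $|w+Y_u|\ge|w|/2$, so $|F|\le2$.

The two-constants theorem on each half of this sector gives $|F|\le2\eta^{1/5}$ on the rays $\arg(w-1)=\pm2\pi/3$. Integrating upward along these rays and using the residue at $w=-Y_u$,

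$$
\Big|\Lambda\prod_i\phi(u_iy_i)\Big|=\Big|\frac1{2\pi i}\int\frac{e^wF(w)}w\,dw\Big|\le C\eta^{1/5}.
$$

The functions $\ell\mapsto\phi(u\ell)$, $u\in[0,1]$, span $\mathbb R^{\mathcal P}$. Indeed, differentiating at $u=0^+$ shows that a functional annihilating them annihilates every power of $\ell$. Taking tensor products, each point indicator on $\mathcal P^h$ is a combination of the products above with absolute coefficient sum at most $C^h$. Thus $1\le n^hC^{h+1}\eta^{1/5}$, as required.

*Second inequality.* Fix $u$, and put $a(t)=\Lambda\psi_{u,t}$. Since $\mathbb EU$ is affine in $y$,

$$
\int a(t)e^t\,dt=\Lambda\,\mathbb EU=0.\tag{8}
$$

In particular $\Psi\ge0$.

Put $V=\sigma^2+\sigma_M^2$ and $t_0=\log((h+1)\kappa)$. Minkowski's inequality gives $\mathbb EU^k\le e^{kt_0+Vk^2/2}$ for $k\ge1$. Also, $U\ge1/W_M$. Hence, for $x\ge V$,

$$
\mathbb P(U>e^{t_0+x})\le e^{-x^2/(2V)},\qquad \mathbb P(U\le e^{-x})\le e^{-x^2/(2V)}.
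$$

The same bounds hold for $|a(t_0+x)|$ and $|a(-x)|$, since $\Lambda$ has norm one and annihilates constants. Using (8), the bound $a^+\le\Psi$, and a split at $t_0+x$,

$$
\int|a(t)|e^t\,dt=2\int a^+(t)e^t\,dt\le Ch\big(\Psi e^x+e^{-x^2/(4V)}\big).
$$

On the other hand,

$$
e^{\sigma_M^2/2}\Lambda f_u=\Lambda\,\mathbb E[1/U]=-\int a(t)e^{-t}\,dt.
$$

Use $e^{-t}\le e^{2x}e^t$ for $t\ge-x$, and the lower tail bound elsewhere. Taking the supremum over $u$ yields

$$
\eta\le Ch\big(\Psi e^{3x}+e^{2x-x^2/(4V)}\big).
$$

Choose $x=C'\sqrt h$ with $C'$ large. By the first inequality in (7), the second term contributes at most $\eta/2$. Rearranging proves the second inequality. ∎

### 3) The hard environments

The hypothesis $1\le T\le(K/(Ch))^d$ makes $k=\lfloor K/(2h)\rfloor$ larger than any prescribed constant. Form $h$ disjoint blocks, each consisting of $k$ pairs of SBSs. The hidden set $S$ contains one member of each pair, chosen uniformly and independently.

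Generate a location from $\nu_S$ as follows.

1. Draw $\vartheta$ uniformly from $[0,\pi]$, and put $x=(1+\cos\vartheta)/2$.
2. Independently in each block $i$, choose a uniform pair. Let $j_i$ be its member in $S$ with probability $x$, and its other member otherwise.
3. On the stations $j_1,\dots,j_h$, use the mixture for $\psi_+$ with probability $(1-\cos d\vartheta)/2$, and the mixture for $\psi_-$ otherwise.

Define $\nu_0$ using independent uniform stations $j_i$ from the blocks and a fair coin in step 3.

The function $(\psi_++\psi_-)/2$ is affine, and each $j_i$ is marginally uniform in its block. This part therefore contributes the same affine function $A(p)$ under $\nu_S$ and $\nu_0$. Given $x$, the mean of $(A_+-A_-)/2$ is affine in $x$, so it is orthogonal to $\cos d\vartheta$. The leakage under $\nu_S$ is thus $A-H_S$, where

$$
H_S(p)=\beta\,\mathbb E[G(x)\cos d\vartheta],\qquad
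G(x)=\int_0^\infty e^{-s}\prod_{i=1}^h\big(xa_i(s)+(1-x)b_i(s)\big)\,ds.
$$

Here $a_i(s)$ and $b_i(s)$ are the averages of $\phi(sp_j)$ over the members of block $i$ inside and outside $S$, respectively.

Rodrigues' formula for Chebyshev polynomials, with $d$ integrations by parts, gives for every smooth $G$

$$
\mathbb E[G(x)\cos d\vartheta]=\frac{4^{-d}}{d!}\,\mathbb EG^{(d)}(\xi),\qquad \xi\sim\mathrm{Beta}(d+\tfrac12,d+\tfrac12).\tag{9}
$$

In our case,

$$
\frac{G^{(d)}(x)}{d!}=\sum_{I\subseteq[h],\,|I|=d}\int_0^\infty e^{-s}\prod_{i\in I}(a_i-b_i)\prod_{i\notin I}\big(xa_i+(1-x)b_i\big)\,ds.\tag{10}
$$

### 4) A fixed setting reveals little

Fix $p$. Over the choice of $S$, the differences $a_i-b_i$ are independent. Each is an average of $k$ independently signed terms of size at most $\kappa m_1s$. Its $L^2$ norm is thus at most $\kappa m_1s/\sqrt k$.

The second product in (10) lies in $[0,\phi(s)^{h-d}]$. By the arithmetic–geometric mean inequality and $h\ge2d$,

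$$
\begin{aligned}
\int_0^\infty e^{-s}s^d\phi(s)^{h-d}\,ds
&=d!\,\mathbb E\Big(1+\sum_{i\le h-d}W_i\Big)^{-d-1}\\
&\le\frac{d!}{(h-d)^d}\exp\frac{\sigma^2d^2}{2(h-d)}\le d!\,(C/h)^d.
\end{aligned}
$$

Apply Minkowski's inequality to (9) and (10), and use $\binom hd d!\le h^d$. This gives

$$
\big(\mathbb E_SH_S(p)^2\big)^{1/2}\le\beta\,(C/\sqrt k)^d=:v.\tag{11}
$$

### 5) The hidden setting gains at rate $\rho$

Let $p^*$ equal $1$ on $S$ and $\kappa$ elsewhere. Then $a_i=\phi(s)$ and $b_i=\phi(\kappa s)$. Put $y(x)=x+(1-x)\kappa$. Jensen's inequality gives

$$
x\phi(s)+(1-x)\phi(\kappa s)\ge e^{-sm_1y(x)}.
$$

Applied to the size-biased law of $W$, it also gives

$$
\phi(s)-\phi(\kappa s)\ge(\kappa-1)s\,\mathbb E[We^{-\kappa sW}]\ge(\kappa-1)m_1s\,e^{-\kappa sm_2/m_1}.
$$

Set $\iota=(1+d\kappa m_2/m_1)/(hm_1)\le Cd/h$ and $G_0(x)=1/(y(x)+\iota)$. Substituting the two bounds into (10) and integrating,

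$$
G^{(d)}(x)\ge\frac{h!}{(h-d)!\,h^d}\cdot\frac{G_0^{(d)}(x)}{hm_1}\ge\frac{e^{-2d^2/h}}{hm_1}\,G_0^{(d)}(x).
$$

Since $y(x)=\frac{\kappa+1}2-\frac{\kappa-1}2\cos\vartheta$, the Poisson kernel expansion gives

$$
\mathbb E[G_0(x)\cos d\vartheta]=\frac1{\sqrt{(\kappa+\iota)(1+\iota)}}\left(\frac{\sqrt{\kappa+\iota}-\sqrt{1+\iota}}{\sqrt{\kappa+\iota}+\sqrt{1+\iota}}\right)^d.
$$

The ratio in parentheses is at least $\rho^{-1}e^{-C\iota}$. Applying (9) to both $G$ and $G_0$, we obtain

$$
H_S(p^*)\ge\frac{c\beta}h\,\rho^{-d}e^{-Cd^2/h}=:\gamma.\tag{12}
$$

Because $2d\le h\le d^2$, we have $\gamma\ge\beta C^{-d}$. If the constant in the hypothesis $T\le(K/(Ch))^d$ is large enough, (11) gives both $v\le\gamma/4$ and $T\le c/v^2$. Lemma 4, inequality (12) and $\beta\ge e^{-C\sqrt h}$ now prove the theorem. ∎

## Appendix D: Proof of Theorem 1

For the lower bound, let $C$ be the constant of Theorem 3. Choose an integer $J\ge2$ with $C/J\le(\delta/4)\log\rho$. Put $d=\lfloor(1-\delta/2)D\rfloor$ and $h=Jd$. For large $D$ we have $h\le d^2$, and the per-slot loss in Theorem 3 is at least

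$$
\varepsilon\,\rho^{\delta D/4}e^{-C\sqrt{JD}}>\varepsilon.
$$

Hence $T^*>(K/(CJd))^d$. This exceeds $(K/D)^{(1-\delta)D}$ when $D$ and $K/D$ are large.

For the upper bounds, apply Theorem 2. Any probing family has $cD\le d\le CD$, which gives the first bound.

For fine steps, choose $\varrho$ in Lemma 3 so that $\log\rho/\log(\varrho\rho)\le1+\delta/3$. For large $D$ we then have $D\le d\le(1+\delta/2)D$, and

$$
T^*\le D^2(K/D)^2(CK/D)^{(1+\delta/2)D}.
$$

This is at most $(K/D)^{(1+\delta)D}$ when $D$ and $K/D$ are large. ∎

## Appendix E: Proof of Theorem 4

We use the standard device of planting a parity. Take the $h$ blocks and the hidden set $S$ of Appendix C. Choose $j_i$ uniformly and independently from block $i$, and let $\chi=(-1)^{\#\{i:\,j_i\notin S\}}$.

Put $\Omega=\pi/(\kappa-1)$, and let $L$ be the smallest multiple of $2(\kappa-1)$ that is at least $h\kappa$. Draw $y\in[0,L]$ with density

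$$
\frac{1+\chi\sin(\Omega(y-h))}L.
$$

Give the stations $j_i$ gain one, one MBS gain $\theta(1+y)$, and all other stations gain zero. This location leaks exactly when $y\le\sum_ip_{j_i}$. For $\nu_0$, draw $y$ uniformly, which makes the leakage affine.

Let $a_i$ and $b_i$ be the averages of $\exp(\sqrt{-1}\,\Omega(p_j-1))$ over block $i$, inside and outside $S$. Integrating the density and using $\mathbb E\chi=0$ gives

$$
H_S(p)=\frac1{\Omega L}\operatorname{Re}\prod_{i=1}^h\frac{a_i-b_i}2.
$$

At $p^*$, every factor equals one. Thus we may take $\gamma=1/(\Omega L)$, which lies in $[c/h,1]$. For fixed $p$, the factors are independent and each has mean squared modulus at most $1/k$. Thus we may take $v=\gamma k^{-h/2}$.

Choose $h=\lfloor c'/\varepsilon\rfloor$ with $c'$ small, so that $k\ge K\varepsilon$. Lemma 4 gives $R_T>\varepsilon T$ for all $T\le ck^h$, which proves the theorem. ∎

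## Appendix F: Proof of Theorem 5

Identify $\mathcal P$ with $\mathbb Z_n$, and expand in the characters of $\mathbb Z_n^K$. Fix a component with envelope $\bar g$, and a character whose support $I$ has size $a$. We bound the corresponding Fourier coefficient of (1).

For $j\in I\setminus B$, averaging over $p_j$ annihilates constants. By (3), the resulting factor has modulus at most $\kappa m_1s\bar g_j$. All other factors have modulus at most one. Also,

$$
s^{|I\setminus B|}e^{-s/2}\le2^aa!.
$$

If $B\subseteq[K]$, the inequality $e^{-x}\le1/x$ bounds the remaining factor:

$$
e^{-s/2}\le\prod_{k\in B}\frac{2\kappa\bar g_kv_k}\theta.
$$

Integrate over $v$ and sum over $B$, using $\prod_j(1+C\bar g_j)\le\exp(CA^{1/q})$. If instead $E=\mathcal M$, there are only boundedly many sets $B$. In both cases the coefficient has modulus at most

$$
C^{a+1}a!\prod_{j\in I}\bar g_j.
$$

This bound survives averaging within the component. The $q$-th powers of the component's coefficients with support size $a$ therefore sum to at most

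$$
n^aC^{a+1}(a!)^q\frac{A^a}{a!}\le C2^{-a}.
$$

Write $\mu_\chi$ for the Fourier coefficients of $\mu$. The $q$-th powers of at most $K$ mixture weights sum to at most $K^{1-q}$. Hence

$$
\sum_\chi|\mu_\chi|^q\le CK^{1-q},\qquad \sum_{|\operatorname{supp}\chi|>d}|\mu_\chi|\le C2^{-d}.\tag{13}
$$

The second bound uses $\|\cdot\|_1\le\|\cdot\|_q$ within each component.

Take $d=\lceil\log_2(C/\varepsilon)\rceil$ and $\lambda=c\,\varepsilon^{1/(1-q)}/K$. At most $(nK)^d$ characters have support size at most $d$. By Hoeffding's inequality,

$$
M=\big\lceil C\lambda^{-2}\big(d\log(nK)+\log(1/\varepsilon)\big)\big\rceil
$$

uniform probes estimate all their coefficients within $\lambda$, with probability at least $1-\varepsilon/10$.

Form $\hat\mu$ from the estimates whose modulus exceeds $2\lambda$. On the good event, the error in each of these low-order coefficients, whether kept or discarded, is at most

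$$
3\min(|\mu_\chi|,\lambda)\le3\lambda^{1-q}|\mu_\chi|^q.
$$

By (13),

$$
\|\operatorname{Re}\hat\mu-\mu\|_\infty\le C(K\lambda)^{1-q}+C2^{-d}\le\varepsilon/5.
$$

Commit to a maximizer of $\operatorname{Re}\hat\mu$. The loss calculation in Appendix B completes the proof. ∎

## References

[1] Z. Wang and C. Shen, "Small cell transmit power assignment based on correlated bandit learning," arXiv:1703.05975, 2017.

[2] L. Maggi, A. Valcarce, and J. Hoydis, "Bayesian optimization for radio resource management: Open loop power control," arXiv:2012.08469, 2020.

[3] R. M. Dreifuerst et al., "Optimizing coverage and capacity in cellular networks using machine learning," arXiv:2010.13710, 2020.

[4] M. Benzaghta, G. Geraci, D. López-Pérez, and A. Valcarce, "Data-driven optimization and transfer learning for cellular network antenna configurations," arXiv:2504.00825, 2025.

[5] A. Agarwal, A. Agarwal, L. Masoero, and J. Whitehouse, "Multi-armed bandits with network interference," arXiv:2405.18621, 2024.

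[6] J. van Doornmalen, M. Molina, V. Verdugo, and J. Verschae, "Tight $L_\infty$ sample complexity for low-degree and sparse Boolean polynomials," arXiv:2606.17319, 2026.

[7] T. Lattimore, C. Szepesvári, and G. Weisz, "Learning with good feature representations in bandits and in RL with a generative model," in *Proc. ICML*, 2020.

[8] D. Maran and C. Szepesvári, "Sharper guarantees for misspecified kernelized bandit optimization," arXiv:2605.05967, 2026.

[9] N. Rajaraman, Y. Han, J. Jiao, and K. Ramchandran, "Statistical complexity and optimal algorithms for non-linear ridge bandits," arXiv:2302.06025, 2023.

[10] S. Kandukuri and S. Boyd, "Optimal power control in interference-limited fading wireless channels with outage-probability specifications," *IEEE Trans. Wireless Commun.*, 2002.

[11] H. P. Keeler, B. Błaszczyszyn, and M. K. Karray, "SINR-based $k$-coverage probability in cellular networks with arbitrary shadowing," in *Proc. IEEE ISIT*, 2013.

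[12] A. Barvinok, *Combinatorics and Complexity of Partition Functions*. Springer, 2016.

[13] A. Moitra and M. Saks, "A polynomial time algorithm for lossy population recovery," in *Proc. IEEE FOCS*, 2013.

[14] O. Lepski, A. Nemirovski, and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probab. Theory Related Fields*, 1999.

[15] A. Cohen, R. DeVore, and C. Schwab, "Convergence rates of best $N$-term Galerkin approximations for a class of elliptic sPDEs," *Found. Comput. Math.*, 2010.

[16] H. Richter, "Parameterfreie Abschätzung und Realisierung von Erwartungswerten," *Blätter der DGVFM*, 1957.
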